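# Visual Search Using Inner-Scene Similarity: A Short Proof of the Cover Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avraham and Lindenbaum showed that the size $c$ of a minimum $d_0$-cover of the candidates is the worst-case number of queries needed to find a target, when some target is at least $d_0$ away from all distractors. A shorter proof is given. The upper bound is obtained by querying one candidate in each covering element, with no iterative algorithm to analyze. The lower bound keeps the original adversary and, like the original proof, needs a feature space containing $c$ points at mutual distances at least $d_0$. This condition is shown to be necessary. A separate three-sentence argument recovers the guarantee of the original algorithm, which does not know $d_0$.

## 1 Introduction

A visual search examines parts of a scene, one after another, until a sought object is recognized. Duncan and Humphreys [3] argued that its difficulty depends on how similar the targets are to the distractors, and how similar the distractors are to each other. Avraham and Lindenbaum [1] expressed both factors by one number, the size of a metric cover in the sense of Kolmogorov and Tikhomirov [6]. Their main theorem identifies this number with the worst-case cost of the search. They prove the lower bound by an adversary argument, and the upper bound by following a greedy algorithm, FLNN, through the elements of a cover.

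The relevant tools are familiar in other settings. FLNN is the farthest-first traversal of Gonzalez [4], whose analysis shows that the selected points are well separated and then applies the pigeonhole principle (see [8] for a recent account). Letting one point stand for its neighborhood is standard in learning with a margin. For example, nets are used to compress labeled samples in [5], and to save label queries in [7].

This note simplifies the proof of Theorem 1 of [1]. The original proof observes, along the way, that one covering element contains only targets. Our point is that this observation already gives the upper bound, so the greedy rule, the separation of its queries and the pigeonhole step can all be removed. For the lower bound we only shorten the original argument, and make explicit its assumption that the space contains enough separated points. Nothing is lost by the simplification: the bound for FLNN itself also has a very short proof, adapted from Gonzalez's argument. None of our proofs relies on a cited result.¹

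**Paper outline:** Sect. 2 fixes the search model. Sect. 3 states and proves the theorem. Sect. 4, which the proof does not use, treats FLNN and the assumption on the space. Sect. 5 compares the arguments.

¹ A journal version of [1] appeared as [2]. We have not been able to consult it, and our comparisons are with the proof in [1] and with Gonzalez's argument as presented in [8].

## 2 Framework

### 2.1 The Context – Candidates and Labels

A *search task* $(X,l)$ consists of a finite collection $X$ of candidates, each described by a point of a metric space $(S,d)$, and a labeling $l:X\to\{T,D\}$ that divides them into targets and distractors. There is at least one target. Different candidates may share a description.

A search algorithm sees the candidates and their distances. It learns the label of a candidate only by querying an oracle, and it may choose each query according to the earlier answers.

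### 2.2 Measure of Performance

As in [1], only queries are charged. We write $\mathrm{cost}_1(A,X,l)$ for the number of queries made by algorithm $A$ up to and including the first target, and set it to $\infty$ if no target is ever queried. For a randomized algorithm the worst case is also taken over its random choices, which may therefore be regarded as fixed.

## 3 Deterministic Bounds on the Search Cost

Throughout, $d_0>0$ is a real number and $c\ge1$ is an integer.

**Definition 1.** *A $d_0$-cover of $X$ is a family of subsets of $S$, each of diameter less than $d_0$, whose union contains all the candidates. The smallest size of such a family is denoted $c_{d_0}(X)$.*

**Definition 2.** *The max-min-target-distance of a task is*
$$d_T=\max_{t:\,l(t)=T}\ \min_{x:\,l(x)=D} d(t,x),$$
*where the minimum is $\infty$ if there are no distractors.*

Call a target *isolated* if no distractor is at distance less than $d_0$ from it. The condition $d_T\ge d_0$ says exactly that an isolated target exists.

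**Theorem 1** (Avraham and Lindenbaum [1]). *Let $\mathcal X_{d_0,c}$ be the family of tasks in $(S,d)$ with $d_T\ge d_0$ and $c_{d_0}(X)=c$.*

1. *If $S$ contains $c$ points at mutual distances at least $d_0$, then for every algorithm $A$ there is a task $(X,l)\in\mathcal X_{d_0,c}$ with $\mathrm{cost}_1(A,X,l)\ge c$.*
2. *For every $S$, there is an algorithm $A$ with $\mathrm{cost}_1(A,X,l)\le c$ for all $(X,l)\in\mathcal X_{d_0,c}$.*

**Proof:** 1. Place any number $n\ge c$ of candidates on the $c$ points, leaving no point empty. A covering element holds at most one of these points, so $c_{d_0}(X)=c$. Answer $D$ to the first $c-1$ queries of $A$. These queries miss some point. Label the candidates at that point $T$ and all others $D$. The targets are isolated and the answers were correct, so $A$ needs at least $c$ queries on this task.

2. Take a minimum $d_0$-cover and query one candidate from each of its $c$ elements. Some element contains an isolated target $t$. The candidate chosen from that element is at distance less than $d_0$ from $t$, so it is a target. ∎

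Note that the algorithm in part 2 is well defined. A minimum cover can be found without any queries, by trying the partitions of $X$, and by minimality each of its elements contains a candidate.

Note also that the condition in part 1 does not weaken the original theorem. The proof in [1] begins by choosing $c$ such points, and Corollary 1 below shows that the conclusion is false whenever they do not exist. They always exist in Euclidean space $\mathbb R^m$, $m\ge1$. In particular, if the metric space is regarded as part of the task, part 1 holds unconditionally: take $d_0,2d_0,\dots,cd_0\in\mathbb R$.

## 4 Search Without Knowledge of the Cover

### 4.1 The Algorithm: FLNN

Theorem 1 allows the algorithm to depend on $d_0$ and does not limit its computation. The algorithm of [1] has two further merits: it does not need $d_0$, and it does not compute a cover.

**FLNN – Farthest Labeled Nearest Neighbor** [1]: *Query any candidate. As long as no target has been found, query an unqueried candidate whose distance to the set of queried candidates is largest, breaking ties arbitrarily.*

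If these distances are stored and updated, each step takes $O(|X|)$ distance evaluations.

**Theorem 2.** *On a task with $d_T\ge d_0$, the candidates queried by FLNN, including the final target, are at mutual distances at least $d_0$. Consequently, $\mathrm{cost}_1(\mathrm{FLNN},X,l)\le c_{d_0}(X)$.*

**Proof:** As long as only distractors have been queried, an isolated target remains unqueried and is at least $d_0$ away from all of them. The next query, being the farthest candidate, is therefore also at least $d_0$ away from all of them. Hence no element of a $d_0$-cover contains two queries. ∎

This is Gonzalez's separation argument [4], with the isolated target supplying the separation. It is followed by the classical comparison between separated sets and covers [6].

### 4.2 The Condition on the Space

**Corollary 1.** *In a fixed metric space $S$, the conclusion of Theorem 1, part 1, holds if and only if $S$ contains $c$ points at mutual distances at least $d_0$.*

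**Proof:** Theorem 1 gives one direction. Conversely, if the conclusion holds, then FLNN makes at least $c$ queries on some task in $\mathcal X_{d_0,c}$. By Theorem 2, its first $c$ queries are the required points. ∎

The condition can fail even when $\mathcal X_{d_0,c}$ is nonempty. Let $S=X$ be the vertices of a regular pentagon, and let $d_0$ be the length of a diagonal. The largest sets of diameter less than $d_0$ are the pairs of adjacent vertices, so $c_{d_0}(X)=3$. Labeling three consecutive vertices $T$ and the other two $D$ gives a task in $\mathcal X_{d_0,3}$, since the middle target is isolated. Any three vertices include an adjacent pair, however, so FLNN solves every task in this family with at most two queries.

## 5 Discussion

The original proof is already elementary, and the gain here is in the upper bound. The argument in [1] introduces a greedy rule and singles out a covering element containing only targets. It then shows that no element receives two distractor queries before that one is visited, counts the queries, and allows for an earlier success elsewhere. An argument in the style of [4] is shorter, but still needs the greedy rule, a separation property and a pigeonhole step. The proof in Sect. 3 needs only the element that contains an isolated target.

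It also shows what each part of the original argument is for. The bound $c$ comes from the cover alone, and is achieved by a list of $c$ candidates fixed before the search begins. The farthest-first rule serves to achieve the same bound efficiently and for all $d_0\le d_T$ at once.
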